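# The exact breakdown point of the re-weighting algorithm for discriminative composite likelihood estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative composite likelihood estimation guards against incompatible sub-models by letting their weights move a Kullback–Leibler distance $\xi$ from uniformity. The estimator is defined as a global maximizer, but it is computed by iterative re-weighting over a grid of values of $\xi$. We ask what fraction of incompatible sub-models the computed estimate can withstand. For normal location sub-models in any dimension, we give the answer in closed form for every grid. A single value of $\xi$ never tolerates more than $1/5$. At $\xi=\log 2$, where the maximizer has breakdown point 50%, the algorithm has breakdown point 6.7%. The best grid with $K$ values has breakdown point $1/5$ for $K=1$, $25/89$ for $K=2$, and $1/2-\{1+o(1)\}/K$ for large $K$. Below the breakdown point, the algorithm converges linearly to the global optimum until it reaches the noise level. We also obtain bounds on the mean squared error, and the sharp threshold for a single value of $\xi$ in exponential families.

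## 1 Introduction

Composite likelihoods replace an intractable joint model by a weighted product of low-dimensional ones (Lindsay, 1988; Varin et al., 2011). When there are many components, some may disagree with the rest about the parameter. Fixed weights pass this disagreement on to the estimate.

Let $\ell_{n1}(\theta),\dots,\ell_{nm}(\theta)$ be the average log-likelihoods of $m$ sub-models. Ferrari and Zheng (2015) proposed the discriminative maximum composite likelihood estimator (D-McLE). It maximizes $\sum_j w_j\ell_{nj}(\theta)$ jointly over $\theta$ and over weights at Kullback–Leibler distance $\xi$ from the uniform weights. This carries over to sub-models the tilting of observations developed by Hall and Presnell (1999) and Choi et al. (2000). Hall and Presnell showed that the breakdown point of a tilted location estimator can be placed anywhere in $(0,1/2)$ by choosing the distance.

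Such guarantees concern the global maximizer of a non-concave criterion. In practice one alternates between updating the weights and refitting $\theta$. Ferrari and Zheng do this over a grid $0=\xi_0<\xi_1<\dots<\xi_K$, in order to plot the weights and select $\xi$, and they leave the theory of the iteration open. The natural implementation starts each fit from the preceding one. How many incompatible sub-models can the output of this algorithm withstand, and does the answer depend on the grid?

We settle the question for normal location sub-models, which Ferrari and Zheng use to illustrate worst-case bias, and we allow arbitrary incompatible components. The breakdown point of the algorithm is exactly
$$
\varepsilon^\ast=\min\left[\,1-e^{-\xi_K},\ \min_{1\le k\le K}\left\{1-\frac{e^{-\xi_{k-1}}+\sqrt{e^{-2\xi_{k-1}}-e^{-2\xi_k}}}{2}\right\}\right].\tag{1}
$$
Thus the spacing of the grid determines the robustness of the answer. We find the best grid of each size; three well-placed values outperform ten equally spaced ones. The main step of the proof shows that, above the noise level, a fixed point that leaves most of the weight on the compatible sub-models is the global optimum.

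Earlier guarantees for this type of iteration are local. Osama et al. (2020) use it with a single value of $\xi$ and note convergence to a critical point. For total variation neighbourhoods, Dewaskar et al. (2023) prove descent for the algorithm and bound the breakdown point of the global minimizer.

The closest work is Zhu et al. (2022), who minimize the largest eigenvalue of a weighted covariance matrix under an upper bound on the weights. All stationary points of their problem are within a constant factor of the optimum if and only if the contamination is below $1/3$, and a filtering algorithm reaches $1/2$; see also Oliveira et al. (2026). Their spectral criterion gives better error bounds in high dimensions than a likelihood criterion does. What is new here is the exact breakdown point of every finite schedule, together with exact global optimality. Warm starts are themselves an old device, known as graduated non-convexity (Blake and Zisserman, 1987; Yang et al., 2020) or annealed mean shift (Shen et al., 2007). We know of no counterpart of (1) in that literature.

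Section 2 defines the algorithm and its breakdown point, and Section 3 states the main results. Section 4 treats practical grids, sampling error and exponential families. Section 5 gives final remarks. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Normal location sub-models

Suppose that the $j$th data sub-set $Y_j^{(1)},\dots,Y_j^{(n)}$ is modelled as a sample from $N_p(\theta,I)$. Let $x_j$ be its mean and put $s_j=n^{-1}\sum_i\|Y_j^{(i)}-x_j\|^2$. Up to a constant common to all $j$, the function $-2\ell_{nj}(\theta)$ equals
$$
d_j(\theta)=\|x_j-\theta\|^2+b_j,\qquad b_j=s_j-\min_l s_l .
$$
Subtracting from each $\ell_{nj}$ its own maximum gives $b_j=0$ instead. We call this the *normalized* version. Section 3 covers both versions, since $x_j\in\mathbb R^p$ and $b_j\ge0$ are arbitrary there.

For a probability vector $w$, write
$$
D(w)=\sum_j w_j\log(mw_j),\qquad \theta(w)=\sum_jw_jx_j,\qquad V(w)=\sum_jw_jd_j\{\theta(w)\}.
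$$
For every $\theta$,
$$
\sum_jw_jd_j(\theta)=V(w)+\|\theta(w)-\theta\|^2.\tag{2}
$$
The D-McLE is therefore $\theta(w)$, where $w$ attains
$$
V^\ast_\xi=\min\{V(w):D(w)\le\xi\}.
$$
Since $V$ is concave, the constraint $D(w)=\xi$ gives the same minimum when $\xi\le\log m$. The inequality is more convenient in the presence of ties.

### 2.2 Computing along a grid

For $\alpha\ge0$ define the tilted weights
$$
w_j(\theta,\alpha)=\frac{e^{-\alpha d_j(\theta)/2}}{mZ(\theta,\alpha)},\qquad Z(\theta,\alpha)=\frac1m\sum_je^{-\alpha d_j(\theta)/2}.
$$
Their divergence $D$ is non-decreasing in $\alpha$. Their limit $w(\theta,\infty)$ is uniform on the indices that minimize $d_j(\theta)$.

One iteration at level $\xi>0$ replaces $w$ by $w^+=w\{\theta(w),\alpha\}$. Here $\alpha$ solves $D(w^+)=\xi$, and $\alpha=\infty$ if there is no finite solution. In either case $w^+$ minimizes $\sum_jv_jd_j\{\theta(w)\}$ over $D(v)\le\xi$. Hence, if $D(w)\le\xi$,
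$$
V(w^+)+\|\theta(w^+)-\theta(w)\|^2=\sum_jw_j^+d_j\{\theta(w)\}\le V(w).\tag{3}
$$

Given a tolerance $\tau\in(0,1)$, call an iteration *slow* if $V(w^+)\ge(1-\tau)V(w)$. A *run* starts from the uniform weights $w_{unif}$ and has $K$ stages. Stage $k$ iterates at level $\xi_k$, starting from the current weights. It stops at its first slow iteration, which always exists, or at any later time. The final estimate is denoted by $\tilde\theta$. A run with a smaller tolerance is also a run with tolerance $\tau$.

### 2.3 Breakdown of the algorithm

We call the data *$(\varepsilon,\rho)$-compatible* with $\theta_0$ if there is a set $B$ of at most $\varepsilon m$ indices such that
$$
d_j(\theta_0)\le\rho^2\qquad(j\notin B).
$$
The sub-models in $B$ are unrestricted, and $\rho$ measures the noise in the others.

A grid *tolerates* $\varepsilon$ if there are $\tau>0$ and $C<\infty$ with the following property. For all $m$, $p$, $\rho\ge0$ and all $(\varepsilon,\rho)$-compatible data, every run with tolerance $\tau$ satisfies
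$$
\|\tilde\theta-\theta_0\|\le C\rho.\tag{4}
$$
The *breakdown point* of the grid is the supremum of the fractions it tolerates.

By the same standard, the global maximizer has breakdown point $1-e^{-\xi}$ for $\xi\le\log2$, because discarding a fraction $\varepsilon$ of the sub-models costs $-\log(1-\varepsilon)$ in divergence; compare Hall and Presnell (1999).

## 3 Properties

### 3.1 The breakdown point of a grid

**Proposition 3.1.** *The breakdown point of the grid $0=\xi_0<\dots<\xi_K$ is the number $\varepsilon^\ast$ in (1). More precisely:*

*(i) If $0<\varepsilon<\varepsilon^\ast$, there are constants $\eta\in(0,1)$ and $C$, depending only on $\varepsilon$ and the grid, such that (4) holds for every run with tolerance $\eta$ on $(\varepsilon,\rho)$-compatible data. If $\rho>0$ and each stage stops at its first slow iteration, the bound also holds for every iterate obtained after at least $K+\eta^{-1}\log_+\{V(w_{unif})/\rho^2\}$ iterations.*

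*(ii) If $\varepsilon>\varepsilon^\ast$, then for all large $m$ and every $L$ there are $(\varepsilon,0)$-compatible data with $p=1$ for which $|\tilde\theta-\theta_0|>L$. This holds whatever positive number of iterations is made in each stage.*

The first term in (1) asks that the last level suffice to discard the incompatible sub-models. The other terms limit the steps between levels.

To see why a limit is needed, split the incompatible sub-models into a remote group and a nearer one. The remote group absorbs the divergence $\xi_{k-1}$ and drags the estimate beyond the nearer group. At level $\xi_k$ the remote group is discarded, and the spare divergence increases the weight of the nearer group. If this weight passes one half, the algorithm never returns to the compatible sub-models. Part (i) says that no configuration, in any dimension, does worse.

Appending levels to a grid never lowers (1). In contrast, the global maximizer has breakdown point at most $e^{-\xi}$, since a cluster of that relative size can make $V$ vanish. For large $\xi$ the algorithm can thus be more robust than the estimator it was designed to compute.

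### 3.2 Convergence to the global optimum

**Proposition 3.2.** *In the setting of Proposition 3.1(i), every iteration of stage $k$ with $V(w^+)>\rho^2/\eta$ satisfies*
$$
V(w^+)-V^\ast_{\xi_k}\le(1-\eta)\{V(w)-V^\ast_{\xi_k}\}.
$$
*If $V^\ast_{\xi_k}>\rho^2/\eta$, the optimal weights at level $\xi_k$ are unique, and stage $k$ converges to them when continued indefinitely.*

The rate does not depend on $m$, $p$ or the incompatible sub-models. For this model, it explains the observation of Ferrari and Zheng that the computing effort changes little with $m$.

There is also a consequence for their compatibility profile plot, which displays the weights against $\xi$. Suppose that the fraction of indices with $d_j(\theta_0)>0$ is $\beta<1/2$. Every $\xi\in(0,-\log(1-\beta))$ has $V_\xi^\ast>0$ and belongs to a grid with $\varepsilon^\ast>\beta$. The optimal weights are therefore unique, and hence continuous in $\xi$. The plot cannot jump before the incompatible sub-models have been removed.

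### 3.3 Selection of the grid

**Proposition 3.3.** *Let $\zeta_0=1$ and $\zeta_{i+1}=1+\zeta_i^2/4$. Among grids with $K$ positive levels, the breakdown point is maximized uniquely by*
$$
\xi_k=\log(\zeta_K/\zeta_{K-k}),\qquad k=0,\dots,K.
$$
*The maximum is $1-1/\zeta_K$, which equals $1/2-\{1+o(1)\}/K$ as $K\to\infty$.*

For comparison, $K$ equal steps from $0$ to $\log2$, the range recommended by Ferrari and Zheng, give
$$
\varepsilon^\ast=\tfrac12\left(1-\sqrt{1-4^{-1/K}}\right)=\tfrac12-\{1+o(1)\}\sqrt{\frac{\log2}{2K}}.
$$

## 4 Examples

### 4.1 Example 1: Practical grids

With the single level $\xi=0.3$, the breakdown points of the maximizer and the algorithm are 25.9% and 16.4%. With $\xi=-\log0.6$, they are 40% and 10%. Beyond $\xi=\log(5/4)$, raising a single level makes the computed estimate less robust.

Table 1 compares grids with several levels. The optimal grid with $K=3$ is approximately $(0.065,\,0.171,\,0.394)$.

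| $K$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Equal steps up to $\log 2$ | 6.7 | 14.6 | 19.6 | 25.4 | 32.0 | 37.1 |
| Optimal grid | 20.0 | 28.1 | 32.6 | 37.5 | 42.6 | 45.8 |

*Table 1: Breakdown points in percent, calculated from (1).*

Failure can occur with few sub-models. Take $m=20$ and $b_j=0$, with seventeen $x_j$ equal to 0, two equal to 1 and one equal to 100. The global maximizer at $\xi=\log2$ is 0. A single stage at this level settles near $0.57$, giving the two sub-models at 1 more weight than all the others together. A preliminary stage at $\log(5/4)$ raises $\varepsilon^\ast$ to $1/5$, and for small tolerances the output is then exactly 0.

### 4.2 Example 2: Sampling error with dependent sub-sets

Let $Y_j^{(1)},\dots,Y_j^{(n)}$ be independent $N_p(\theta_j,I)$ variables for each $j$, with $n\ge2$. The dependence between sub-sets is arbitrary. Assume that $\theta_j=\theta_0$ for all but at most $\varepsilon m$ indices.

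**Proposition 4.1.** *Let $0<\varepsilon<\varepsilon^\ast$. There are a tolerance and a constant $C'$, depending only on $\varepsilon$ and the grid, such that*
$$
E\|\tilde\theta-\theta_0\|^2\le C'\left(\frac pn+\sqrt{\frac{p\log m}{n}}\right).
$$
*For the normalized version the second term can be omitted. Without normalization, take $p=1$, fixed $m\ge1/\varepsilon$ and independent sub-sets. Then the supremum of the mean squared error over the incompatible $\theta_j$ has exact order $n^{-1/2}$.*

The slower rate arises because the heights of the sub-likelihoods fluctuate by $n^{-1/2}$, which conceals drifts of size $n^{-1/4}$. Normalization restores the order $p/n$. No estimator can improve on this order, since all sub-sets may be copies of one sample.

### 4.3 Example 3: Exponential families

Consider normalized sub-likelihoods from a common exponential family, with mean parameter $\theta$ in an open convex set $\Omega$. If the averages $x_j$ of the sufficient statistic lie in $\Omega$, then $d_j(\theta)=d(x_j,\theta)$, where
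$$
d(x,\theta)=2\{\phi(x)-\phi(\theta)-\nabla\phi(\theta)^T(x-\theta)\}
$$
is the deviance and $\phi$ is smooth and strictly convex. The weighted fit is still $\theta(w)$. Relations (2) and (3) hold with $d\{\theta(w),\theta\}$ and $d\{\theta(w^+),\theta(w)\}$ in place of the squared norms.

For $x\ne x'$ put $\theta_q=(1-q)x+qx'$. The difference $d(x',\theta_q)-d(x,\theta_q)$ decreases strictly in $q$ and has one root $q(x,x')\in(0,1)$. Define
$$
q_\phi=\inf_{x\ne x'}q(x,x'),\qquad h(q,\beta)=q\log\frac q\beta+(1-q)\log\frac{1-q}{1-\beta}.
$$

**Proposition 4.2.** *Consider data with $x_j=\theta_0$ for all but at most $\varepsilon m$ indices, where $0<\varepsilon<1/2$.*

*(i) If $\varepsilon<q_\phi$ and $-\log(1-\varepsilon)\le\xi<h(q_\phi,\varepsilon)$, the iteration at level $\xi$ reaches $\theta_0$ in finitely many steps from every starting value.*

*(ii) If $\varepsilon<q_\phi$ and $\xi>h(q_\phi,\varepsilon)$, it stays away from $\theta_0$ for some $\theta_0$, some such data and some starting value. If $\varepsilon>q_\phi$, there are such data on which this happens from uniform weights for every grid.*

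The threshold below which one level succeeds from every start therefore solves
$$
\frac{\varepsilon}{1-\varepsilon}=q_\phi(1-q_\phi)^{1/q_\phi-1}.
$$
For normal means, $q_\phi=1/2$ and we recover 20%.

For multinomial counts, $q(x,x')$ is the capacity-achieving input probability of the binary-input channel with output laws $x$ and $x'$. Such probabilities lie in $[1/e,1-1/e]$, and the bounds are sharp (Majani and Rumsey, 1991). Thus $q_\phi=1/e$ and the threshold is 14.3%, for any number of categories.

For normal variances, $q(1,t)=1/\log t-1/(t-1)\to0$ as $t\to\infty$. No grid then guarantees recovery for any positive $\varepsilon$.

## 5 Conclusion and final remarks

For normal location sub-models, the robustness of the computed D-McLE is an explicit function of the whole grid. We recommend normalizing the sub-likelihoods and using warm starts on the grid of Proposition 3.3. This grid can be fixed in advance, without knowing the noise level or the size of the incompatibilities.

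Our sharp result for several levels needs quadratic sub-likelihoods with a common curvature. It does not cover unequal information matrices, or pairwise designs in which a single sub-model does not identify $\theta$. For exponential families, Proposition 4.2 shows that no grid can pass $q_\phi$. Whether fine grids attain $1/e$ for multinomial counts remains open.

## Appendix

**Existence of a slow iteration.** If a stage had none, $V$ would tend to 0. Let $w$ be a limit point of the iterates. It is carried by $A=\{j:d_j\{\theta(w)\}=0\}$, so $\log(m/|A|)\le\xi$. For $\theta$ near $\theta(w)$, the minimizers of $d_j(\theta)$ are exactly the members of $A$. Some iterate is therefore uniform on $A$ and has $V=0$. The next iteration is slow, a contradiction.

**Notation for Lemmas 1–5.** Fix $0<\varepsilon<\bar q<1/2$ and data that are $(\varepsilon,\rho)$-compatible with $\theta_0=0$. Assume $\beta=|B|/m>0$. Let $U$ be uniform on the complement of $B$, and let $h$ be as in Section 4.3. For $w=w(\theta,\alpha)$ put
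$$
q=w(B),\qquad M=\sum_jw_jd_j(\theta),\qquad g=\theta(w)-\theta,\qquad \delta=\sqrt\alpha\,(\rho+\|g\|).
$$
For finite $\alpha$, differentiation gives
$$
\nabla_\theta\log Z=\alpha g,\qquad \nabla_\theta g=\alpha\,\mathrm{Cov}_w(x)-I.\tag{5}
$$
We also use the Gibbs identity, valid for every probability vector $v$:
$$
D(v)+\frac\alpha2\sum_jv_jd_j(\theta)=\sum_jv_j\log\frac{v_j}{w_j(\theta,\alpha)}-\log Z(\theta,\alpha).\tag{6}
$$

**Lemma 1.** *There is $C_1$, depending only on $\bar q$, such that $\alpha<\infty$ and $q\le\bar q$ imply*
$$
\frac q{1-q}\le\frac\varepsilon{1-\varepsilon}\,e^{C_1\delta^2},\qquad \alpha M\le\frac\varepsilon{1-\varepsilon}+C_1(\delta+\delta^2).
$$

*Proof of Lemma 1.* Put $y=q/(1-q)=e^{-u}$ and $u_0=\log\{(1-\beta)/\beta\}$. Then $u,u_0>0$, and $y$ is bounded away from 1. Define
$$
r=\sqrt\alpha\,(\|\theta\|+\rho),\qquad N=\frac\alpha q\sum_{j\in B}w_jd_j(\theta).
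$$
For $j\notin B$ we have $\alpha d_j(\theta)\le r^2$, so $(1-q)Z\ge(1-\beta)e^{-r^2/2}$. Jensen's inequality gives
$$
e^{N/2}\le q^{-1}\sum_{j\in B}w_je^{\alpha d_j(\theta)/2}=\frac\beta{qZ}.
$$
Together these yield
$$
N-r^2\le2(u-u_0).\tag{7}
$$
Next, $(1-q)\theta=\sum_{j\notin B}w_jx_j+\sum_{j\in B}w_j(x_j-\theta)-g$. The Cauchy–Schwarz inequality and $1-q\ge1/2$ give
$$
r\le y\sqrt N+2\delta.\tag{8}
$$
By convexity, $r^2\le yN+4\delta^2/(1-y)$. Hence (7) implies
$$
0\le(1-y)N\le2(u-u_0)+4\delta^2/(1-y).
$$
This proves the first assertion.

Below, $c$ denotes constants depending only on $\bar q$. Since $y^2u\le1$, the last display also gives $y\sqrt N\le c(1+\delta)$. Squaring (8), we get $r^2\le y^2N+c(\delta+\delta^2)$. By (7),
$$
(1-y^2)N\le2(u-u_0)+c(\delta+\delta^2).
$$
As $(1-q)y^2+q=y$ and $2y/(1-y^2)=1/\sinh u$,
$$
\alpha M\le(1-q)r^2+qN\le yN+c(\delta+\delta^2)\le\frac{u-u_0}{\sinh u}+c(\delta+\delta^2).
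$$
For $u>u_0$ we have $\sinh u\ge e^{u_0}\sinh(u-u_0)\ge e^{u_0}(u-u_0)$. The fraction is therefore always at most $e^{-u_0}\le\varepsilon/(1-\varepsilon)$. ∎

Put $\gamma=\{1-\varepsilon/(1-\varepsilon)\}/2$. By Lemma 1, (5) and $\mathrm{tr}\,\mathrm{Cov}_w(x)\le M$, we can fix $\delta_0\in(0,1]$, depending only on $\varepsilon$ and $\bar q$, such that $6\delta_0<h(\bar q,\varepsilon)$ and
$$
q\le\bar q,\ \ \delta\le\delta_0\quad\Longrightarrow\quad q<\bar q,\quad \alpha M\le1-\gamma,\quad \nabla_\theta g\preceq-\gamma I.\tag{9}
$$

**Lemma 2.** *Let $w$ be any probability vector with $q=w(B)>0$. Let $W$ be its conditional law on $B$, and $\kappa$ the Kullback–Leibler divergence of $W$ from the uniform law on $B$. Put $w^{[t]}=(1-t)U+tW$. Then*
$$
D(w)\ge h(q,\beta)+q\kappa,\qquad D(w^{[t]})=h(t,\beta)+t\kappa.
$$
*If $\lambda\le1$, $0\le t\le\lambda q$ and $t(1-t)\le\lambda q(1-q)$, then $\sqrt{V(w^{[t]})}\le\sqrt{\lambda V(w)}+2\rho$.*

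*Proof of Lemma 2.* The statements about $D$ follow from the chain rule for divergences.

Let $V^0$ be the criterion obtained by setting $x_j=0$ and $b_j=0$ for $j\notin B$. This moves each vector $(x_j-\theta,\sqrt{b_j})$ by at most $\rho$. Minkowski's inequality and minimization over $\theta$ give $|\sqrt V-\sqrt{V^0}|\le\rho$. Moreover,
$$
V^0(w)=q(1-q)\|\theta(W)\|^2+qV(W).
$$
Thus $V^0(w^{[t]})\le\lambda V^0(w)$, and the last assertion follows. ∎

**Lemma 3.** *Let $0<\alpha<\infty$ and $\alpha\rho^2\le\delta_0^2$. Exactly one $\theta$ satisfies $g=0$ and $q\le\bar q$. The corresponding $w(\theta,\alpha)$ is the unique minimizer of $\Phi=D+\alpha V/2$ over all probability vectors, and $\min\Phi=-\log Z(\theta,\alpha)$.*

*Proof of Lemma 3.* Consider the pairs $(\theta,a)$ with $0\le a\le\alpha$ for which $w(\theta,a)$ has $g=0$ and $q\le\bar q$. They form a compact set, since $\theta$ lies in the convex hull of the $x_j$. By (9), at each such pair $q<\bar q$ and $\nabla_\theta g$ is invertible. Compactness and the implicit function theorem show that the number of solutions $\theta$ is finite and locally constant in $a$. There is one solution at $a=0$, and hence one at $a=\alpha$.

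Let $w$ minimize $\Phi$. By (2) and (6) with $\theta=\theta(w)$, we have $w=w(\theta,\alpha)$, $g=0$ and $\Phi(w)=-\log Z(\theta,\alpha)$. It remains to exclude $q=w(B)>\bar q$.

Suppose that $q>\bar q$. From $\Phi(w)\le\Phi(U)\le\log2+1/2$ we obtain $\alpha V(w)\le4$. Lemma 2 with $\lambda=1$ and $t=\min(\beta,1-q)$ gives
$$
\alpha V(w^{[t]})/2\le\alpha V(w)/2+6\delta_0,\qquad D(w)-D(w^{[t]})\ge h(q,\beta)-h(t,\beta).
$$
If $t=\beta$, the last difference is $h(q,\beta)$. Otherwise $q>1-\beta$, and it equals
$$
(2q-1)\log\{(1-\beta)/\beta\}\ge h(1-\beta,\beta).
$$
In both cases it is at least $h(\bar q,\varepsilon)>6\delta_0$. Hence $\Phi(w^{[t]})<\Phi(w)$, a contradiction. ∎

Now put $\lambda=\varepsilon(1-\varepsilon)/\{\bar q(1-\bar q)\}<1$, and fix $\eta\in(0,\gamma)$ so small that
$$
16C_1\eta\le1,\qquad 8(1+C_1)\eta<\delta_0^2,\qquad \sqrt\lambda+2\sqrt\eta<\sqrt{1-\eta/\gamma}.\tag{10}
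$$

**Lemma 4.** *Let $w(\theta,\alpha)$ be produced by an iteration at level $\xi>0$. Suppose that $q<\bar q$, $\rho^2<\eta M$ and $\|g\|^2\le\eta M$. Then $\alpha M<1$, $\delta<\delta_0$ and*
$$
V_\xi^\ast\ge M-\|g\|^2/\gamma.
$$

*Proof of Lemma 4.* For finite $\alpha$, Lemma 1 and $\delta\le1+\delta^2$ give
$$
\alpha\{M-2C_1(\rho+\|g\|)^2\}\le1+C_1.
$$
Since $(\rho+\|g\|)^2\le4\eta M$, the expression in braces is at least $M/2>0$. If $\alpha$ were infinite, applying the displayed inequality to $w(\theta,a)$ as $a\to\infty$ would give a contradiction. Thus $\alpha M\le2(1+C_1)$ and $\delta^2\le4\eta\alpha M<\delta_0^2$. By (9), $\alpha M<1$.

Keep $\alpha$ fixed and follow the flow $d\theta/ds=g(\theta)$. While $q\le\bar q$ and $\delta\le\delta_0$, relation (9) gives
$$
\frac{d}{ds}\|g\|^2\le-2\gamma\|g\|^2.
$$
So $\delta$ cannot reach $\delta_0$, and by (9) $q$ cannot reach $\bar q$. Therefore $g$ decays exponentially, and the flow converges to the solution in Lemma 3.

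By (5), $\log Z$ increases along the flow by at most $\alpha\|g\|^2/(2\gamma)$, with $g$ evaluated at the start. At the start, (6) gives $-\log Z=\xi+\alpha M/2$. Consequently,
$$
\xi+\alpha V_\xi^\ast/2\ \ge\ \min\Phi\ \ge\ \xi+\alpha M/2-\alpha\|g\|^2/(2\gamma).
$$
Since $\alpha>0$, the result follows. ∎

**Lemma 5.** *Suppose that a number $M$ satisfies $\rho^2<\eta M$ and $V^\ast_\xi\ge(1-\eta/\gamma)M$. Then $c=(1-\beta)e^\xi<1$. Moreover, every $w$ with $w(B)=\bar q$ and $V(w)\le M$ satisfies*
$$
D(w)>\xi+h(\bar q,1-c).
$$

*Proof of Lemma 5.* By (10), $V(U)\le\rho^2<V^\ast_\xi$. Hence $D(U)=-\log(1-\beta)>\xi$, which means $c<1$.

In Lemma 2 take $t=\beta e^{-\kappa}/(1-\beta+\beta e^{-\kappa})$. Since $t\le\varepsilon$, the conditions of that lemma hold with our $\lambda$. By (10),
$$
V(w^{[t]})\le(\sqrt\lambda+2\sqrt\eta)^2M<V_\xi^\ast.
$$
It follows that $\xi<D(w^{[t]})=-\log(1-\beta+\beta e^{-\kappa})$, that is, $\beta e^{-\kappa}<e^{-\xi}(1-c)$. Using also $1-\beta=e^{-\xi}c$, we obtain
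$$
D(w)\ge\bar q\log\frac{\bar q}{\beta e^{-\kappa}}+(1-\bar q)\log\frac{1-\bar q}{1-\beta}>\xi+h(\bar q,1-c).\qquad∎
$$

### Proof of Proposition 3.1(i)

Take $\theta_0=0$. If $B$ is empty, then $\|\theta(w)\|\le\rho$ and $V(w)\le\rho^2$ for all $w$. Both this part and Proposition 3.2 are then immediate, so assume $\beta>0$.

Put $c_k=(1-\varepsilon)e^{\xi_k}$ and $\Delta_k=\xi_k-\xi_{k-1}$. The inequality $\varepsilon<\varepsilon^\ast$ says that $c_K>1$ and $2c_{k-1}-1>\sqrt{1-e^{-2\Delta_k}}$ for all $k$. In particular $\varepsilon<1/2$. When $c_{k-1}<1$, it follows that
$$
h(1/2,1-c_{k-1})=-\tfrac12\log\{4c_{k-1}(1-c_{k-1})\}>\Delta_k.
$$
We can therefore choose $\bar q\in(\varepsilon,1/2)$ such that
$$
h(\bar q,1-c_{k-1})>\Delta_k\quad\text{whenever }c_{k-1}<1.\tag{11}
$$
Take $\eta$ from (10).

Join consecutive iterates by segments. On the segment from $w$ to $w^+$ in stage $k$, convexity gives $D\le\xi_k$, while (2) and (3) give $V\le V(w)$. Call an iterate *small* if $V\le\rho^2/\eta$.

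*Step 1: a small iterate occurs, and all iterates up to and including the first small one have $w(B)<\bar q$.* In stage 1,
$$
h\{w(B),\beta\}\le\xi_1<h(\bar q,\varepsilon)\le h(\bar q,\beta),
$$
so $w(B)<\bar q$.

Suppose that all iterates of stage $k$ have $w(B)<\bar q$ and that none is small. Consider a slow iteration $w\to w^+$ of this stage, and let $M$ and $g$ refer to $w^+$ with $\theta=\theta(w)$. By (3),
$$
\rho^2/\eta<V(w^+)\le M\le V(w),\qquad \|g\|^2=M-V(w^+)\le\eta M.
$$
Lemmas 4 and 5 apply with $\xi=\xi_k$. They give $c_k\le c<1$, so $k<K$. By (11), any $v$ with $v(B)=\bar q$ and $V(v)\le M$ has
$$
D(v)>\xi_k+h(\bar q,1-c)\ge\xi_k+h(\bar q,1-c_k)>\xi_{k+1}.
$$
The path from $w^+$ to the end of stage $k+1$ has $V\le M$ and $D\le\xi_{k+1}$. Its weight on $B$ therefore never reaches $\bar q$. Induction proves the claim.

*Step 2: the estimate stays near 0 from then on.* Put $r=\rho\sqrt{2/\eta}$. The first small iterate $w$ gives more than half its weight to indices outside $B$. One of them satisfies $\|x_j-\theta(w)\|\le r$, so $\|\theta(w)\|\le\rho+r$. If $\rho=0$, then (3) shows that the estimate never moves again.

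Let $\rho>0$. For $v$ on the remaining path, Markov's inequality shows that $A=\{j:\|x_j-\theta(v)\|\le r\}$ has $v(A)\ge1/2$. Hence
$$
\xi_K\ge D(v)\ge h\{v(A),|A|/m\}\ge\tfrac12\log(m/|A|)-\log2,
$$
and $|A|\ge me^{-2\xi_K}/4$.

If $\theta(v)$ reaches distance $3ri$ from $\theta(w)$ for an integer $i$, continuity provides $i+1$ disjoint sets of this kind. Thus $i+1\le4e^{2\xi_K}$, and the distance never exceeds $12e^{2\xi_K}r$. This proves (4), for all small iterates, with
$$
C=1+\sqrt{2/\eta}\,(1+12e^{2\xi_K}).
$$

Finally, suppose that each stage stops at its first slow iteration. All but at most $K$ iterations then multiply $V$ by at most $1-\eta$, which gives the stated count. ∎

### Proof of Proposition 3.1(ii)

Since $\varepsilon^\ast<1/2$, we may assume $\varepsilon<1/2$. Put $a_k=e^{-\xi_k}$, and take $\theta_0=0$ and $b_j=0$. By scale equivariance it suffices to bound $\tilde\theta$ away from 0. All fractions below are chosen from open sets, so they can be multiples of $1/m$ for large $m$.

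Suppose that $\varepsilon^\ast=1-a_K$. Place a fraction in $(1-a_K,\varepsilon)$ of the $x_j$ at 1 and the rest at 0. No member of the compact set $\{D\le\xi_K\}$ is carried by the zeros. Thus $\theta(w)$ is bounded away from 0 on this set.

Otherwise, for some $k$, the number $1-\varepsilon^\ast$ is the larger root $f$ of $4f(a_{k-1}-f)=a_k^2$. Choose $f_0\in(1-\varepsilon,1-\varepsilon^\ast)$. As $f_0>1/2\ge a_{k-1}/2$, there is $f_1>0$ with
$$
f_0+f_1<a_{k-1},\qquad 4f_0f_1>a_k^2.
$$
Put $f_2=1-f_0-f_1$, and place fractions $f_0,f_1,f_2$ of the $x_j$ at $0,1,R$. Fix $\nu\in(f_2,1/2)$. We show that, for large $R$, all estimates lie in $J=(1/2,\nu R]$.

The initial value $f_1+f_2R$ lies in $J$. For $\theta\in J$, the nearest data point is 1 and the farthest is $R$. The tilted weight on $R$ is at most $f_2$, so the next estimate is at most $1+f_2R\le\nu R$.

In stages before $k$, the inequality $f_0+f_1<a_{k-1}$ forces the weight on $R$ to exceed a positive constant that does not depend on $R$. The next estimate then exceeds $1/2$.

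In stage $k$ and later, the total weights on $0,1,R$ are proportional to $(f_0,f_1e^{l},f_2e^{-Tl})$, where
$$
l=\alpha(2\theta-1)/2,\qquad T=\frac{R(R-2\theta)}{2\theta-1}\ge(1-2\nu)R.
$$
The totals $(1/2,1/2,0)$ have divergence $-\tfrac12\log(4f_0f_1)<\xi_k$. Fix $l$ slightly above $\log(f_0/f_1)$, which is positive. For large $R$, uniformly over $\theta\in J$, the resulting weights have $D<\xi_k$ and give more than $1/2$ to the point 1.

Both the divergence and the weight of the nearest point increase with $\alpha$. The algorithm therefore also gives more than $1/2$ to the point 1, and the next estimate exceeds $1/2$. ∎

### Proof of Proposition 3.2

Write $V^\ast=V^\ast_{\xi_k}$. If the iteration is not slow, the inequality follows from $V^\ast\ge0$.

If it is slow, Step 1 above gives $w^+(B)<\bar q$, and Lemma 4 applies. With (3),
$$
V(w^+)-V^\ast\le(\gamma^{-1}-1)\|g\|^2\le(\gamma^{-1}-1)\{V(w)-V(w^+)\}.
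$$
Rearranging gives contraction by the factor $1-\gamma\le1-\eta$.

Now let $V^\ast>\rho^2/\eta$ and continue the stage indefinitely. Then $V\to V^\ast>0$, the iterations are eventually slow, and $g\to0$. By Lemma 4, eventually $\alpha\le1/V^\ast$ and $\alpha\rho^2\le\delta_0^2$.

Every limit point thus has the form $w(\theta,\alpha)$ with $g=0$, $q\le\bar q$, $D=\xi_k$, $0<\alpha<\infty$ and $\alpha\rho^2\le\delta_0^2$. By Lemma 3 it uniquely minimizes $D+\alpha V/2$. Hence it uniquely minimizes $V$ over $\{D\le\xi_k\}$. ∎

### Proof of Proposition 3.3

For any grid put $z_k=e^{-\xi_k}/(1-\varepsilon^\ast)<2$. Formula (1) gives $z_K\le1$ and
$$
z_{k-1}+\sqrt{z_{k-1}^2-z_k^2}\le2,\quad\text{or equivalently}\quad z_{k-1}\le1+z_k^2/4.
$$
By induction, $z_{K-i}\le\zeta_i$. Thus $1/(1-\varepsilon^\ast)=z_0\le\zeta_K$, with equality only if $z_k=\zeta_{K-k}$ for every $k$.

The sequence $\zeta_i$ increases strictly to 2, so the stated levels form a grid. For this grid every term of (1) equals $1-1/\zeta_K$.

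Finally, $e_i=2-\zeta_i$ satisfies $1/e_{i+1}-1/e_i=1/(4-e_i)\to1/4$. Hence $e_K\sim4/K$ and $1/\zeta_K-1/2\sim1/K$. ∎

### Proof of Proposition 4.1

Fix $\varepsilon'\in(\varepsilon,\varepsilon^\ast)$ and put
$$
\rho^2=\frac1{m(\varepsilon'-\varepsilon)}\sum_{j:\theta_j=\theta_0}d_j(\theta_0).
$$
By Markov's inequality, the data are always $(\varepsilon',\rho)$-compatible. Proposition 3.1 bounds the mean squared error by $C^2E\rho^2$.

For a compatible index, $Ed_j(\theta_0)=p/n+Eb_j$. Each $ns_j$ is chi-squared with $f=p(n-1)$ degrees of freedom, so $Ee^{t(f-ns_j)}\le e^{ft^2}$ for $t>0$. Under any dependence,
$$
nEb_j=E\max_l(f-ns_l)\le\inf_{t>0}\left(\frac{\log m}t+ft\right)=2\sqrt{f\log m}.
$$
This proves both upper bounds.

For the lower bound take $\theta_1=n^{-1/4}$ and $\theta_j=\theta_0=0$ for $j\ge2$. Consider the event
$$
s_1+5n^{-1/2}\le\min_{j\ge2}s_j,\qquad \max_j|x_j-\theta_j|\le n^{-1/3}.
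$$
By the central limit theorem, its probability has a positive limit. On this event, for large $n$ and every $\theta$ in the convex hull of the data,
$$
d_1(\theta)\le4n^{-1/2}<d_j(\theta)\qquad(j\ge2).
$$
Every iterate therefore has $w_1\ge1/m$, and $\tilde\theta\ge n^{-1/4}/m-n^{-1/3}$. ∎

### Proof of Proposition 4.2

(i) Let $B=\{j:x_j\ne\theta_0\}$, and let $U$ be uniform on its complement. After one iteration $D(w)\le\xi$, and every such $w$ has $w(B)<q_\phi$. Since $D(U)\le\xi$, we have $V(w^+)\le d\{\theta_0,\theta(w)\}$. As $V$ is non-increasing along the iterates, every limit point $w$ satisfies
$$
V(w)\le d\{\theta_0,\theta(w)\}.
$$
Suppose that $\theta(w)\ne\theta_0$. Then $q=w(B)>0$, and the weighted mean $x'$ of the points in $B$ differs from $\theta_0$. Convexity of $d$ in its first argument and $q<q(\theta_0,x')$ give
$$
V(w)\ge(1-q)\,d\{\theta_0,\theta(w)\}+q\,d\{x',\theta(w)\}>d\{\theta_0,\theta(w)\},
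$$
a contradiction. So the estimates converge to $\theta_0$. Once they are close enough, the minimizers of $d_j$ are exactly the indices outside $B$, and the next iterate is $U$.

(ii) Place a fraction $\beta\le\varepsilon$ of the data at $x'$ and the rest at $x=\theta_0$. If the current estimate is $\theta_q$ with $q>q(x,x')$, then $x'$ has the smaller deviance. Its new weight $q^+$ is either 1 or the root above $\beta$ of $h(q^+,\beta)=\xi$.

In the first case of (ii), choose $x$, $x'$ and $\beta$ with $h\{q(x,x'),\beta\}<\xi$, and start at $x'$. In the second, choose them with $q(x,x')<\beta$, and start from uniform weights. In both cases $q^+>q(x,x')$ at every iteration. ∎
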